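# Fast MICo: Relative-error state representations in nearly linear time for Markov decision processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The MICo distance of Castro et al. (2021) measures behavioural similarity between the states of a Markov decision process. Their bound on the cost of computing it is quartic in the number of states $n$ and linear in the horizon. We show that it can be approximated in time nearly linear in the number $m$ of nonzero transition probabilities. In $\widetilde O(m+n\varepsilon^{-4})$ operations, our algorithm assigns each state $O(\varepsilon^{-2}\log n)$ features, from which every distance can be read off up to a factor $1+\varepsilon$ and an additive tolerance $\tau$. The cost is polylogarithmic in both the horizon and $1/\tau$, and we assume nothing about the dynamics. The approximation remains an upper bound on value differences.

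## 1 Introduction

Behavioural distances give a reinforcement learning agent a target for the geometry of its representation: states should be close when their futures are alike. Bisimulation metrics (Ferns et al., 2004) make this precise, but require an optimal transport problem for each pair of states.

Castro et al. (2021) replaced the optimal coupling with the independent one. They proved that the resulting MICo distance bounds value differences, can be learnt from samples, and can be computed to accuracy $\tau$ in $O(n^4\log\tau/\log\gamma)$ operations, where $\gamma$ is the discount factor. Castro et al. (2023) then showed that its reduced form embeds in a low-dimensional Euclidean space. The distance therefore has a description of nearly linear size, and it is natural to ask whether one can be found in nearly linear time.

We show that it can, with relative error at every pair of states. Our algorithm repeatedly squares and sparsifies the transition matrix. The difficulty is that a sparsified transition may be used throughout the horizon, so that its errors could accumulate and swamp the small distances. We rule this out with a new potential inequality, and with a way of grouping transitions to which that inequality applies.

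## 2 Background

**The MICo distance.** Fix a finite Markov decision process with state space $\mathcal X$, a policy $\pi$, and a discount $\gamma\in(0,1)$. Let $P^\pi$ be the induced transition matrix, $r^\pi\in[0,1]^{\mathcal X}$ the mean rewards, and $V^\pi$ the value function. Put $n=|\mathcal X|\ge2$ and $H=1/(1-\gamma)$, and let $m=\operatorname{nnz}(P^\pi)$ be the number of nonzero entries. The MICo distance is the unique solution of
$$U^\pi(x,y)=|r^\pi_x-r^\pi_y|+\gamma\,(P^\pi U^\pi P^{\pi\top})(x,y).$$
It is the value function of a *lifted* chain on pairs of states, and $|V^\pi(x)-V^\pi(y)|\le U^\pi(x,y)\le H$ (Castro et al., 2021). The *reduced* distance is $\Pi U^\pi(x,y)=U^\pi(x,y)-\frac12U^\pi(x,x)-\frac12U^\pi(y,y)$.

**Conventions.** Given $\varepsilon,\tau,\delta\in(0,1)$, put $L=\log(2nH/(\varepsilon\tau\delta))$. The notation $\widetilde O$ hides a fixed power of $L$. We count exact real operations, including uniform and Gaussian draws. Inequalities between arrays are entrywise, and $f\approx_\varepsilon g$ means $e^{-\varepsilon}g\le f\le e^{\varepsilon}g$. The norm of $L^2(\mu)$ is written $\|\cdot\|_\mu$.

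**Algorithmic tools.** We use four published results.

* **(T1) Random projection** (Johnson and Lindenstrauss, 1984). With probability $1-\delta$, a Gaussian projection to dimension $O(\varepsilon^{-2}\log(n/\delta))$ preserves all squared distances among $n$ points up to $\approx_\varepsilon$.

* **(T2) Matrix Bernstein inequality** (Tropp, 2012). Let $Z_i$ be independent centred $n\times n$ matrices. If each $\|Z_i\|$, as well as $\|\sum\mathbb EZ_iZ_i^\top\|$ and $\|\sum\mathbb EZ_i^\top Z_i\|$, is at most $1/N$, then $\Pr(\|\sum Z_i\|>\theta)\le2ne^{-N\theta^2/3}$ for $0<\theta\le1$.

* **(T3) PageRank** (Cohen et al., 2016, 2018). For any stochastic $P$, the solution of $p=\frac1{2nH}\mathbf 1^\top+(1-\frac1{2H})pP$ can be computed to $\ell_1$ error $1/(4nH)$ in $\widetilde O(\operatorname{nnz}P)$ operations, with high probability.

* **(T4) Expander decomposition** (Saranurak and Wang, 2019, Theorem 1.2). In time $O(e\log^4e/\varphi)$, a graph with $e$ edges can with high probability be split into induced subgraphs of conductance at least $\varphi$, cutting $O(\varphi e\log^3e)$ edges.

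The approximation $\tilde p$ in (T3) satisfies $\tilde p\ge1/(4nH)$ and $(1-\frac1{2H})\tilde pP\le\tilde p$. Since $1-\frac1{2H}\ge\sqrt\gamma$, normalising gives a probability vector $\mu$ such that, for every $0<\kappa\le\gamma$,
$$\mu\ge\frac1{5nH},\qquad \mu P\le\kappa^{-1/2}\mu. \tag{1}$$

We apply (T4) with $1/\varphi=\Theta(\log^3n)$ and recurse on the cut edges. This partitions the edges of a graph on $O(n)$ vertices into subgraphs of conductance $1/\widetilde O(1)$, and hence of diameter $\widetilde O(1)$. Each vertex lies in $O(\log n)$ of them.

Both outputs can be tested in nearly linear time: (1) directly, and expansion by the power method. Repetition therefore reduces the failure probabilities to $\delta/(nL)^{O(1)}$ within the same $\widetilde O$ bounds.

## 3 Strengths and limitations of existing algorithms

The first row below is the bound of Castro et al. (2021, Proposition 4.6). Since the MICo equation is linear, general-purpose methods already do better, and we compare with those too. Here $\omega$ is the exponent of matrix multiplication.

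| Method | Operations | Error at $(x,y)$ |
|---|---|---|
| Fixed-point iteration | $\widetilde O(n^4H)$ | $\tau$ |
| The same, with sparse matrix products | $\widetilde O(nmH)$ | $\tau$ |
| Solver of Cohen et al. (2018) on the lifted chain | $\widetilde O(m^2)$ | $\tau$ |
| Doubling (Smith, 1968) | $\widetilde O(n^{\omega+o(1)})$ | $\tau$ |
| Storing rollouts from every state | $\widetilde O(m+nH\varepsilon^{-2})$ | $\varepsilon H$ |
| **Theorem 4.1** | $\widetilde O(m+n\varepsilon^{-4})$ | $\varepsilon U^\pi(x,y)+\tau$ |

The first four methods reach high precision, and rollouts are simple. Three limitations remain.

**(i) Size.** None of the high-precision methods is known to run in nearly linear time, for sparse or for dense chains.

**(ii) Horizon.** Iteration and rollouts both pay a factor of $H$.

**(iii) Small distances.** With sparse rewards, every distance may lie far below $\varepsilon H$. If two states differ only through an event of probability $p$, about $1/p$ rollouts are needed to see any difference.

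## 4 A fast representation of the MICo distance

Our main result removes all three limitations.

**Theorem 4.1.** There is a randomised algorithm which, given $P^\pi,r^\pi,\gamma$ and $\varepsilon,\tau,\delta\in(0,1)$, uses $\widetilde O(m+n\varepsilon^{-4})$ operations and returns maps $\phi:\mathcal X\to\mathbb R^k$ and $\sigma:\mathcal X\to(0,\infty)$, with $k=O(\varepsilon^{-2}\log(n/\delta))$. With probability at least $1-\delta$, the function
$$U_{\phi,\sigma}(x,y)=\|\phi(x)-\phi(y)\|^2+\sigma(x)+\sigma(y)$$
satisfies, for all $x,y\in\mathcal X$,
$$U^\pi(x,y)\le U_{\phi,\sigma}(x,y)\le(1+\varepsilon)U^\pi(x,y)+\tau. \tag{2}$$

The proof is completed in Section 6. We first give its consequences.

### 4.1 Retaining the guarantees of MICo

**Values.** By (2), $|V^\pi(x)-V^\pi(y)|\le U_{\phi,\sigma}(x,y)$.

**Reduced distance.** We have $\Pi U^\pi\ge0$, by Section 4.2. So the error in (2) at $(x,y)$, and the average of the errors at $(x,x)$ and $(y,y)$, both lie in $[0,\varepsilon U^\pi(x,y)+\tau]$. Hence
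$$\big|\,\|\phi(x)-\phi(y)\|^2-\Pi U^\pi(x,y)\big|\le\varepsilon U^\pi(x,y)+\tau.$$

**Samples.** Suppose we only have $N$ independent transitions from each state, with rewards in $[0,1]$ that may depend on the action. The algorithm runs on the empirical model $(\bar P,\bar r)$ in $\widetilde O(nN+n\varepsilon^{-4})$ operations. Put $\chi=\sqrt{\log(4n^2/\delta)/(2N)}$. By Hoeffding's inequality, $|\bar r-r^\pi|\le\chi$ and $|(\bar P-P^\pi)U^\pi|\le H\chi$ with probability $1-\delta$. By contraction, the empirical MICo distance is then within $H(2+2\gamma H)\chi=2H^2\chi$ of $U^\pi$.

The next result shows that the dependence on $m$ is optimal up to logarithms. It also explains why we do not aim for logarithmic dependence on $1/\varepsilon$.

**Proposition 4.2 (Lower bounds).** Let $\gamma=1/2$, and consider algorithms whose estimates satisfy the bounds in (2) with probability $2/3$.

(a) If transitions are given as an unordered list and $\tau<1/n$, then $\Omega(m)$ of them must be read in the worst case.

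(b) If all $n^2$ estimates can be produced in $n^c\operatorname{polylog}(n/(\varepsilon\tau))$ operations, then two $N\times N$ zero-one matrices can be multiplied in $N^c\operatorname{polylog}N$ operations.

*Proof.* (a) Take absorbing states $z_0,z_1$ with rewards $0,1$. Give every other state reward $0$ and $\Theta(m/n)$ equally likely successors different from $z_1$. Then $U^\pi(x,z_0)=0$ for $x\ne z_1$. Redirecting a transition of one of these other states $x$ to $z_1$ makes $U^\pi(x,z_0)\ge1/n$. So the algorithm computes the OR of $\Theta(m)$ bits.

(b) Take absorbing states $z_0,\dots,z_N$, where $z_i$ has reward $i/N$. For each row $a$ of the first matrix, and each column $a$ of the second, add a state $x_a$ with reward $0$. It moves to an absorbing state, which lies in $\{z_0,\dots,z_{i-1}\}$ with probability $F_a(i)=(i-1+a_i)/N$. These probabilities are nondecreasing for $1\le i\le N$. Then
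$$U^\pi(x_a,x_b)=\frac1N\sum_i\big(F_a(i)+F_b(i)-2F_a(i)F_b(i)\big)\le1,\qquad \Pi U^\pi(x_a,x_b)=\frac{\|a-b\|^2}{N^3}.$$
With $\varepsilon=\tau=1/(5N^3)$, rounding recovers $\|a-b\|^2$, and so $\langle a,b\rangle$. ∎

### 4.2 Euclidean costs

Our algorithm works within a class of functions that is closed under the MICo update. This structure underlies the kernel description of Castro et al. (2023).

**Definition 4.3.** A *Euclidean cost* is a function $c(x,y)=\|\rho(x)-\rho(y)\|^2+\sigma(x)+\sigma(y)$, where $\rho$ takes values in a Hilbert space and $\sigma\ge0$. A *system* $(P,\kappa,c)$ consists of a stochastic matrix, a discount $0<\kappa\le\gamma$ and a Euclidean cost. Its *value* is
$$U=\sum_{t\ge0}\kappa^tP^tc\,(P^t)^\top.$$
The system is *admissible* if $\sigma>0$ and $\tau/8\le U\le M$, where $M=4H$.

The reward difference is a Euclidean cost. To see this, sort the rewards as $r_1\le\dots\le r_n$ and give the $j$th state the vector
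$$\rho(j)=\sum_{i<j}\sqrt{r_{i+1}-r_i}\;e_i. \tag{3}$$

Write $\operatorname{Var}_P\rho(x)=\sum_vP(x,v)\|\rho(v)-P\rho(x)\|^2$. If $c$ is given by $(\rho,\sigma)$, expanding the square shows that $PcP^\top$ is given by $(P\rho,\ P\sigma+\operatorname{Var}_P\rho)$. Adding costs concatenates their vectors. The value of a system is therefore Euclidean:
$$U(x,y)=\|\Phi(x)-\Phi(y)\|^2+s(x)+s(y).$$
Put $s^+=Ps+\operatorname{Var}_P\Phi$. The diagonal of $U=c+\kappa PUP^\top$ gives $s\ge\kappa s^+$. We also define
$$\Lambda(x,v)=(PU)(x,v)=\|P\Phi(x)-\Phi(v)\|^2+s^+(x)+s(v). \tag{4}$$

A *transition* is a pair $(x,v)$ with $P(x,v)>0$. Call it *long* if $\Lambda(x,v)\ge6s(v)$. The self-distance of a state controls the total contribution of the long transitions in its future.

**Lemma 4.4 (Long transitions).** In an admissible system, let $d^*(x)=\sum_vP(x,v)\Lambda(x,v)\mathbf 1\{(x,v)\text{ is long}\}$. Then $\sum_{t\ge0}\kappa^{t+1}P^td^*\le O(L)\,s$.

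*Proof.* Let $\psi(u)=u(2+\log(M/u))$, so that $\psi'\ge1$ on $(0,M]$. For $a,u$ in this interval,
$$\psi(a)-\psi(u)-\psi'(a)(a-u)=u\log(u/a)+a-u\ge(\sqrt a-\sqrt u)^2\ge a/2-u.$$
Take $a=s^+(x)$ and $u=s(v)$, and average over $v\sim P(x,\cdot)$. Since $a-Ps(x)=\operatorname{Var}_P\Phi(x)$,
$$\psi(s^+(x))-P\psi(s)(x)\ge\mathbb E_v\Big[\|P\Phi(x)-\Phi(v)\|^2+\big(\sqrt{s^+(x)}-\sqrt{s(v)}\big)^2\Big].$$
The integrand is nonnegative. By (4) it is also at least $(\Lambda(x,v)-3s(v))/2$, which is at least $\Lambda(x,v)/4$ on long transitions. Moreover $\psi(s)\ge\psi(\kappa s^+)\ge\kappa\psi(s^+)$. Hence
$$\kappa d^*\le4\big(\psi(s)-\kappa P\psi(s)\big).$$
Apply $\kappa^tP^t$ and sum over $t$. The right side telescopes to $4\psi(s)$, which is $O(L)s$ because $s\ge\tau/16$. ∎

## 5 Sparsifying the lifted chain

In this section we replace $P$ by a sparse matrix while changing every entry of the value by only a small factor. We split $\operatorname{diag}(\mu)P$ into pieces and resample each one.

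A *piece* is a nonzero nonnegative matrix $S$. Let $|S|$ be its total mass, and let $\alpha_S,\beta_S$ be its row and column sums divided by $|S|$. Their supports are the *tails* and *heads* of $S$. Its *size* is the number of tails plus the number of heads. Normalising the rows gives a kernel $P_S$ from tails to heads. The piece has *gap* at least $\lambda$ if $\operatorname{sd}_{\alpha_S}(P_Sf)\le(1-\lambda)\operatorname{sd}_{\beta_S}(f)$ for all $f$, where $\operatorname{sd}$ denotes standard deviation.

**Definition 5.1.** Let $\mathcal F$ be a finite family of functions. A piece $\hat S$, with kernel $\hat P_S$, is an *$\eta$-copy of $S$ for $\mathcal F$* if it has the same row and column sums as $S$ and:

* (C1) $\|(\hat P_S-P_S)f\|_{\alpha_S}\le\eta\operatorname{sd}_{\beta_S}(f)$ for every $f$;
* (C2) $|(\hat P_S-P_S)f|\le\eta(\max f-\min f)$ at every tail, for every $f\in\mathcal F$, where the extrema are over heads.

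**Lemma 5.2.** Let $\eta\in(0,1)$, and let $S$ have size $j$. There is a random matrix with $O(jN)$ nonzero entries, where $N=O(\eta^{-2}\log(n(|\mathcal F|+1)/\delta))$, which is an $\eta$-copy for $\mathcal F$ with probability $1-\delta$. Its construction depends on $\mathcal F$ only through $|\mathcal F|$. It takes $\widetilde O(\operatorname{nnz}S+jN)$ operations, or $\widetilde O(jN)$ if $S$ is given as a rank-one product.

*Proof.* See Appendix A. ∎

### 5.1 A potential that resampling cannot increase

For real $q$ with $|q|\ge2$, and $a,b>0$, define
$$G(a,b)=b\,(a/b)^q.$$
This function is jointly convex and homogeneous of degree one, hence subadditive. Also $G(a,a)=a$, and $G^2$ is convex. When $|q|$ is large, a polynomial bound on $G$ for both signs of $q$ forces $a/b$ to be close to one.

The following lemma is the central step. It applies the resampled kernel to the first argument and the true kernel to the second, and has no error term.

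**Lemma 5.3 (One-step inequality).** Let $R\ge1$. Suppose that $S$ has gap at least $1/R$, and that $b>0$ varies by a factor of at most $R$ over its heads. Let $\hat S$ be an $\eta$-copy for $\{b\}$, with $\eta\le1/(500|q|R^4)$. Then for every $a>0$,
$$\|G(\hat P_Sa,P_Sb)\|_{\alpha_S}\le\|G(a,b)\|_{\beta_S}.$$

*Proof.* Drop the subscript $S$, and rescale $a$ and $b$ together so that $1\le b\le R$. Write $\operatorname{Var}_x$ for variance under $\hat P(x,\cdot)$. By (C1), $\hat S$ has gap at least $1/(2R)$. The law of total variance then gives
$$\operatorname{Var}_\beta f\le2R\,\mathbb E_{x\sim\alpha}\operatorname{Var}_xf\quad\text{for all }f. \tag{5}$$
Put
$$g=G(a,b),\qquad \bar g=\mathbb E_\beta g,\qquad g_1=\hat Pg,\qquad g_2=G(\hat Pa,\hat Pb),\qquad \Delta=\|g\|_\beta^2-\|g_2\|_\alpha^2.$$
We must show that replacing $\hat Pb$ by $Pb$ in $g_2$ raises its squared norm by at most $\Delta$.

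*Step 1: $\Delta$ controls the variation of $g$.* The ratio $g_2(x)/\hat Pb(x)$ is the power mean of order $1/q$ of $g/b$, with weights proportional to $\hat P(x,v)b(v)$. Since $1/q\le1/2$, monotonicity of power means gives
$$g_2\le\frac{(\hat P\sqrt{gb})^2}{\hat Pb}\le g_1. \tag{6}$$
As $\alpha\hat P=\beta$, we have
$$\Delta=\mathbb E_\alpha\big[\operatorname{Var}_xg+g_1^2-g_2^2\big]. \tag{7}$$
By (5)–(7), $\|g_1-\bar g\|_\alpha^2\le\operatorname{Var}_\beta g\le2R\Delta$ and $\|g_1-g_2\|_\alpha^2\le\Delta$. Hence
$$\|g_2-\bar g\|_\alpha\le3\sqrt{R\Delta}. \tag{8}$$

*Step 2: $\Delta$ controls the variation of $b$.* Fix a tail $x$ and work in $L^2(\hat P(x,\cdot))$, with $g_1,g_2,\hat Pb$ evaluated at $x$. Let $\mathcal L$ be the line spanned by $\sqrt b$. Then
$$\operatorname{dist}(1,\mathcal L)^2=\frac{\operatorname{Var}_x\sqrt b}{\hat Pb}\ge\frac{\operatorname{Var}_xb}{4R^2},\qquad \|\sqrt g-\sqrt{g_1}\|^2\le\frac{\operatorname{Var}_xg}{g_1}.$$
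By (6), we also have
$$\operatorname{dist}(\sqrt g,\mathcal L)^2=g_1-\frac{(\hat P\sqrt{gb})^2}{\hat Pb}\le g_1-g_2.$$
The triangle inequality gives $\sqrt{g_1}\operatorname{dist}(1,\mathcal L)\le\|\sqrt g-\sqrt{g_1}\|+\operatorname{dist}(\sqrt g,\mathcal L)$. Squaring and multiplying by $g_1$ yields
$$g_1^2\operatorname{Var}_xb\le8R^2\big(\operatorname{Var}_xg+g_1^2-g_2^2\big).$$
Now use (5) and (7), together with $\bar g^2\le2g_1^2+2(g_1-\bar g)^2$ and $\operatorname{Var}_xb\le R^2/4$:
$$\bar g^2\operatorname{Var}_\beta b\le2R\,(16R^2\Delta+R^3\Delta)\le36R^4\Delta. \tag{9}$$

*Step 3: the resampling error.* Put $\xi=(\hat Pb-Pb)/Pb$, $p=2q-2$ and $w=(1+\xi)^p-1$, so that
$$G(\hat Pa,Pb)^2=g_2^2(1+w).$$
Conditions (C1) and (C2) give $\|\xi\|_\alpha\le\eta\operatorname{sd}_\beta b$ and $|\xi|\le\eta R$. The two pieces have the same column sums, so $\hat Pb-Pb$ has mean zero. With $\bar b=\mathbb E_\beta b$, Cauchy–Schwarz gives
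$$|\mathbb E_\alpha\xi|=\big|\mathbb E_\alpha\big[(\hat Pb-Pb)(1/Pb-1/\bar b)\big]\big|\le\eta\operatorname{Var}_\beta b.$$

Let $\theta=|p|\eta$. Since $2\le|p|\le3|q|$, we have $\theta\le1/(144R^4)$ and $|p\xi|\le1/144$. Taylor's theorem then gives $|w-p\xi|\le2p^2\xi^2$. Consequently
$$|w|\le2\theta R,\qquad\|w\|_\alpha\le2\theta\operatorname{sd}_\beta b,\qquad\mathbb E_\alpha w\le\tfrac32\theta\operatorname{Var}_\beta b.$$
Combining these with (8) and (9),
$$\begin{aligned}\mathbb E_\alpha[g_2^2w]&=\mathbb E_\alpha[(g_2-\bar g)^2w]+2\bar g\,\mathbb E_\alpha[(g_2-\bar g)w]+\bar g^2\,\mathbb E_\alpha w\\&\le(18+72+54)\,\theta R^4\Delta\le\Delta.\qquad∎\end{aligned}$$

### 5.2 From one step to the whole horizon

We would like to apply Lemma 5.3 to the columns of $U$, but these may vary by a large factor over a piece. We correct this by adding an offset on each piece. The offsets appear only in the analysis, and cancel at the end.

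**Definition 5.4.** Let $(P,\kappa,c)$ be admissible with value $U$, let $\mu$ satisfy (1), and let $K\ge1$. A decomposition $\operatorname{diag}(\mu)P=\sum_SS$ into pieces is *$K$-adapted* if there are offsets $D_S\in[0,M]$ such that:

* (A1) every piece has gap at least $1/K$;
* (A2) $U(v',y)+D_S\le K\,(U(v,y)+D_S)$ for all heads $v,v'$ of $S$ and all $y$;
* (A3) $h\le Ks$, where $h=\sum_{t\ge0}\kappa^{t+1}P^td$ and $d(x)=\sum_S\frac{|S|\alpha_S(x)}{\mu(x)}D_S$.

**Proposition 5.5 (Relative-error sparsification).** Fix a $K$-adapted decomposition and $\varepsilon_1\in(0,1)$. There are a family $\mathcal F$ of at most $4n$ functions and an explicit $\eta=\Omega(\varepsilon_1/(K^9L))$ with the following property. If each $\hat S$ is an $\eta$-copy of $S$ for $\mathcal F$, then $\hat P=\operatorname{diag}(\mu)^{-1}\sum_S\hat S$ is stochastic, $\mu\hat P=\mu P$, and the value $\hat U$ of $(\hat P,\kappa,c)$ satisfies $\hat U\approx_{\varepsilon_1}U$.

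*Proof.* The first two claims hold because copies preserve row and column sums. Set
$$\ell=\log(400nH^2M/\tau),\quad\varepsilon_2=\frac{\varepsilon_1}{28K},\quad q=\pm\frac{\ell}{\varepsilon_2},\quad R=3K^2,\quad\eta=\frac1{500|q|R^4}.$$
Define $\hat h$ as $h$, with $\hat P$ in place of $P$ and the same $d$. For $i\in\{1,2\}$, put
$$U_i(x,y)=U(x,y)+ih(x)+ih(y),\qquad Y_i=PU_i+i\,d\mathbf 1^\top.$$
Define $\hat U_i,\hat Y_i$ in the same way from $\hat U,\hat h,\hat P$. All of these matrices are positive. Since $h=\kappa(d+Ph)$,
$$U_i=c+\kappa\big(Y_iP^\top+i\,\mathbf 1d^\top\big), \tag{10}$$
and the same identity holds with hats on $U_i$, $Y_i$ and $P$.

Let $\mathcal F_i$ consist of the columns of $U_i$ and the rows of $Y_i$, and let $\mathcal F=\mathcal F_1\cup\mathcal F_2$. This family does not depend on the copies. By (A3) and $s(x)+s(y)\le U(x,y)$,
$$U\le U_i\le(1+iK)U. \tag{11}$$
By (A2) and (11), if $b$ is a column of $U_i$, then $b+iD_S$ varies by a factor of at most $R$ over the heads of $S$. The same holds for the rows of $Y_i$, since each is an average of such columns plus a nonnegative constant.

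Let $a>0$ and $b\in\mathcal F_i$. For each $x$, the weights $|S|\alpha_S(x)/\mu(x)$ sum to one. Condition (C2) is unaffected by adding a constant to a function. Using in turn convexity of $G^2$, Lemma 5.3, subadditivity and (1), we obtain
$$\begin{aligned}\|G(\hat Pa+id,\ Pb+id)\|_\mu^2&\le\sum_S|S|\,\big\|G\big(\hat P_S(a+iD_S),\,P_S(b+iD_S)\big)\big\|_{\alpha_S}^2\\&\le\sum_S|S|\,\|G(a+iD_S,\ b+iD_S)\|_{\beta_S}^2\\&\le\|G(a,b)+2M\|_{\mu P}^2\\&\le\kappa^{-1/2}\|G(a,b)+2M\|_\mu^2.\end{aligned}\tag{12}$$

For positive matrices write $\mathcal N(A,B)=\|G(A,B)\|_{\mu\otimes\mu}$, with $G$ applied entrywise. Applying (12) to each column of $(\hat U_i,U_i)$ and averaging gives
$$\mathcal N(\hat Y_i,Y_i)\le\kappa^{-1/4}\big(\mathcal N(\hat U_i,U_i)+2M\big).$$
Next apply (12) to each row of $(\hat Y_i,Y_i)$. With (10), subadditivity and $c\le M$, this gives
$$\mathcal N(\hat U_i,U_i)\le M+\kappa^{3/4}\big(\mathcal N(\hat Y_i,Y_i)+2M\big)\le\sqrt\kappa\,\mathcal N(\hat U_i,U_i)+5M.$$
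Thus $\mathcal N(\hat U_i,U_i)\le10HM$.

Since $\mu\ge1/(5nH)$ and $U_i\ge\tau/8$, every entry satisfies $(\hat U_i/U_i)^q\le e^\ell$. Using both signs of $q$, we conclude that $\hat U_i\approx_{\varepsilon_2}U_i$.

Finally, $U=2U_1-U_2$ and $\hat U=2\hat U_1-\hat U_2$. By (11),
$$|\hat U-U|\le2\varepsilon_2(2U_1+U_2)\le14K\varepsilon_2U=\tfrac12\varepsilon_1U.\qquad∎$$

### 5.3 Finding adapted decompositions

A rough estimate of the value is enough to choose the pieces. A *guide* is an explicitly given Euclidean cost $\tilde U$ of dimension $\widetilde O(1)$ with $U/8\le\tilde U\le8U$.

The *doubling* of $(P,\kappa,c)$ is the system $(P^2,\kappa^2,c+\kappa PcP^\top)$. Grouping the terms of the series in pairs shows that it has the same value.

**Proposition 5.6.** Given an admissible system, a guide, and $\mu$ satisfying (1), each of the following can be found in $\widetilde O(\operatorname{nnz}P)$ operations:

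(a) an $\widetilde O(1)$-adapted decomposition for the system, of total size $\widetilde O(n)$;

(b) an $\widetilde O(1)$-adapted decomposition for its doubling into rank-one pieces, of total size $\widetilde O(\operatorname{nnz}P)$.

*Proof.* Define the *class* of a transition $(x,v)$ to be the pair of dyadic intervals containing $(P\tilde U)(x,v)$ and $\tilde U(v,v)$. There are $O(L^2)$ classes. Formula (4), applied to $\tilde U$, computes them within the stated time. Within a class, $\Lambda(x,v)$ and $s(v)$ each vary by a factor of at most $128$.

View a set $E$ of transitions as a bipartite graph, with separate copies of the states as tails and heads. Suppose that $E$ lies in one class and has diameter at most $j$. Put $D_E=\min_E\Lambda$ if all transitions in $E$ are long, and $D_E=0$ otherwise. Then
$$D_E\le\Lambda(x,v)\mathbf 1\{(x,v)\text{ is long}\}\quad\text{for all }(x,v)\in E. \tag{13}$$

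We check (A2) for this offset. Let $\bar\Lambda=\max_E\Lambda$, and let $v,v'$ be heads. If all transitions are long, then $\bar\Lambda\le128D_E$. Otherwise, comparison with a transition that is not long gives $\bar\Lambda\le6\cdot128^2s(v)$. In both cases $\bar\Lambda=O(U(v,y)+D_E)$ for every $y$.

Place each tail $x$ at the point $P\Phi(x)$ and each head $v$ at $\Phi(v)$. By (4), every edge has length at most $\sqrt{\bar\Lambda}$, and $s(v')\le\bar\Lambda$. So $\|\Phi(v)-\Phi(v')\|^2\le j^2\bar\Lambda$, and
$$U(v',y)\le2U(v,y)+(2j^2+1)\bar\Lambda.$$
Thus (A2) holds on the heads of $E$ with $K=O(j^2)$.

(a) Here we assume that the nonzero entries of $P$ are at least $e^{-O(L)}$, which the algorithm of Section 6 ensures before each use of this part. Split each class by the dyadic interval containing $\mu(x)P(x,v)$, giving $O(L^3)$ bipartite graphs. Apply (T4) to each. For every resulting edge set $E$, take as a piece the restriction of $\operatorname{diag}(\mu)P$ to $E$, with offset $D_E$.

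The total size is $\widetilde O(n)$, and the diameters are $\widetilde O(1)$, which gives (A2). Weights within a piece differ by a factor of at most two, so its weighted conductance is $1/\widetilde O(1)$. The positive eigenvalues of the walk on this bipartite graph are the nonzero singular values of $P_S:L^2(\beta_S)\to L^2(\alpha_S)$. Cheeger's inequality therefore gives (A1). By (13) we have $d\le d^*$, and Lemma 4.4 gives (A3).

(b) Since $\mu P^2\le\kappa^{-1}\mu$, the vector $\mu$ satisfies (1) for the doubling. For each state $z$ and each class, let $E$ be the transitions of that class leaving $z$. Take the piece
$$S(x,v)=\mu(x)P(x,z)\cdot P(z,v)\mathbf 1\{(z,v)\in E\},$$
with offset $D_E$, discarding it if it is zero.

These pieces sum to $\operatorname{diag}(\mu)P^2$ and have total size $O(L^2\operatorname{nnz}P)$. They have rank one, and hence gap one. Each $E$ has diameter at most two, which gives (A2). By (13) we have $d\le Pd^*$, so
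$$h\le\sum_{t\ge0}\kappa^{2t+2}P^{2t+1}d^*.$$
This is part of the series in Lemma 4.4, which gives (A3). ∎

## 6 The algorithm

It remains to shorten the horizon and to supply a guide. We first show how to improve a rough estimate of $U^\pi+\nu$, where $\nu$ is a constant.

**Proposition 6.1 (Refinement).** Let $\nu\in[\tau/4,H]$ and $\varepsilon_0\in[\varepsilon/6,1/2]$. Suppose we are given a Euclidean cost of dimension $\widetilde O(1)$ within a factor four of $U^\pi+\nu$. In $\widetilde O(m+n\varepsilon_0^{-4})$ operations we can find a Euclidean cost $c\approx_{\varepsilon_0}U^\pi+\nu$, with failure probability at most $\delta/L^C$ for any fixed $C$. Its dimension is $\widetilde O(\varepsilon_0^{-2})$, regardless of the dimension of the given cost.

*Proof.* Let $J\ge0$ be the least integer with $\gamma^{2^J}M\le\varepsilon_0\tau/32$, so $J=O(L)$. Put $\varepsilon_1=\varepsilon_0/(8J+2)$. Let $k_1=\widetilde O(\varepsilon_0^{-2})$ be the dimension that (T1) requires for accuracy $\varepsilon_1$.

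Start from the system with matrix $P^\pi$, discount $\gamma$, vectors (3) and $\sigma\equiv\nu/(2H)$. Its value is $U^\pi+\nu$. Project the vectors to dimension $k_1$. By prefix sums, this takes $O(nk_1)$ operations after sorting. Then repeat the following steps $J$ times on the current system $(P,\kappa,c)$.

1. **Prune.** Delete the entries of $P$ below $\zeta=\varepsilon_1\tau/(32nHM)$ and renormalise the rows.
2. **Sparsify.** Compute $\mu$ satisfying (1) and the decomposition of Proposition 5.6(a). Replace each piece by a copy from Lemma 5.2, with $\eta$ as in Proposition 5.5. Call the resulting stochastic matrix $Q$.
3. **Double.** As $\mu Q=\mu P$, Proposition 5.6(b) applies to $(Q,\kappa,c)$ with the same $\mu$. Replace its pieces by copies in the same way, obtaining a matrix $P'$.
4. **Project.** The cost $c+\kappa QcQ^\top$ has dimension $2k_1$. Project its vectors to dimension $k_1$ to obtain $c'$, and continue with $(P',\kappa^2,c')$.

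Return the cost of the last system. Every step uses fresh randomness.

*Accuracy.* We claim that the initial projection, and each of the $4J$ steps, changes the value by at most $\approx_{\varepsilon_1}$. Argue by induction. While the claim holds, the value is $\approx_{\varepsilon_0/2}U^\pi+\nu$, and so within a factor two of it. The system is therefore admissible, and the given cost is a guide.

A projection changes the cost by at most $\approx_{\varepsilon_1}$, and the value is linear and monotone in the cost. Pruning moves each row by at most $n\zeta$ in total variation. By contraction, it changes the value by at most $2n\zeta HM=\varepsilon_1\tau/16$, which is a relative change of at most $\varepsilon_1/2$. It also leaves all nonzero entries at least $\zeta=e^{-O(L)}$, as Proposition 5.6(a) requires. Steps 2 and 3 are covered by Proposition 5.5, whose family $\mathcal F$ is fixed before the copies are drawn. This proves the claim.

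The final cost $c$ and value $U$ satisfy $0\le U-c\le\gamma^{2^J}M\le\varepsilon_0U/4$. Hence $c\approx_{\varepsilon_0/2}U$, and so $c\approx_{\varepsilon_0}U^\pi+\nu$.

*Cost.* Throughout, $\eta^{-2}=\widetilde O(\varepsilon_0^{-2})$. Steps 1 and 2 take $\widetilde O(\operatorname{nnz}P+n\varepsilon_0^{-2})$ operations and leave $\operatorname{nnz}Q=\widetilde O(n\varepsilon_0^{-2})$. Step 3 takes $\widetilde O(n\varepsilon_0^{-4})$ operations, which also bounds $\operatorname{nnz}P'$. Step 4 takes $O(k_1\operatorname{nnz}Q+nk_1^2)=\widetilde O(n\varepsilon_0^{-4})$ operations.

There are $\widetilde O(n)$ calls to randomised subroutines. Giving each failure probability $\delta/(nL)^{O(1)}$ affects only logarithmic factors. ∎

*Proof of Theorem 4.1.* Begin with $\nu=H$. The constant function $H$ is a Euclidean cost within a factor two of $U^\pi+H$.

While $\nu>\tau/2$, apply Proposition 6.1 with $\varepsilon_0=1/2$ and then halve $\nu$. The output has dimension $\widetilde O(1)$ and is within a factor two of $U^\pi+\nu$. It is therefore within a factor four of $U^\pi+\nu/2$, and serves as the next input.

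After $O(L)$ rounds we have $\tau/4<\nu\le\tau/2$. Apply Proposition 6.1 once more, with $\varepsilon_0=\varepsilon/6$. Project the output to dimension $k$ with accuracy $\varepsilon/6$, and multiply the cost by $e^{\varepsilon/3}$. The result satisfies
$$U^\pi+\nu\le U_{\phi,\sigma}\le e^{2\varepsilon/3}(U^\pi+\nu)\le(1+\varepsilon)U^\pi+\tau.$$
The total cost is $\widetilde O(m+n\varepsilon^{-4})$, and we abort any run that exceeds this budget. A union bound over the rounds and the last projection gives failure probability at most $\delta$. ∎

## 7 Related work

The MICo distance and its lifted chain are due to Castro et al. (2021). Castro et al. (2023) identified the reduced distance as a squared Hilbert distance and obtained low-distortion Euclidean embeddings of it. Calo et al. (2024, 2025) give model-based and sample-based algorithms for the optimal-coupling distance, which is a different quantity.

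The closest algorithmic work is that of Ahmadinejad et al. (2023), who sparsify long directed walks in nearly linear time. Anand (2026) sharpens the size of the underlying singular-value sparsifiers. These guarantees are spectral and weighted by the stationary distribution. Proposition 5.5 instead gives relative error from every starting pair, using pieces that depend on the rewards.

Several parts of our algorithm are borrowed. Doubling is due to Smith (1968), and alternating squaring with sparsification to Peng and Spielman (2014). Sampling within expanders, patching degrees, and splitting a square into rank-one pieces follow Cohen et al. (2017). Treating a directed chain as an undirected bipartite graph follows Ahmadinejad et al. (2023). Halving a regulariser so that each estimate guides the next appears in spectral sparsification (Li et al., 2013; Kapralov et al., 2014). Passing from an integral bound on a high power to a pointwise bound is a classical device, familiar from Moser iteration. To our knowledge, Lemmas 4.4 and 5.3, Propositions 5.5 and 5.6, and Theorem 4.1 are new.

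## 8 Conclusion

For any fixed relative accuracy, a representation of the MICo distance can be computed in about the time needed to read the transition matrix, for every finite Markov decision process and policy.

Our analysis is theoretical and assumes exact arithmetic. Its logarithmic factors are large, and at very high precision the linear-algebraic methods of Section 3 remain faster. Two questions are left open: whether $\varepsilon^{-4}$ can be lowered to $\varepsilon^{-2}$, and whether the reduced distance can be found equally fast with error relative to $\Pi U^\pi$ itself.

## Appendix A: Proof of Lemma 5.2

We use the sample-and-patch construction of Cohen et al. (2017), and check the pointwise condition (C2) as well as (C1). Normalise $|S|=1$, drop subscripts, and put $\theta=\eta/4$.

*Sampling.* For each tail, draw $N$ heads from its row of $S$. For each head, draw $N$ tails from its column. All draws are independent. Give each drawn pair $(x,v)$ the weight
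$$\frac{\alpha(x)\beta(v)}{N(\alpha(x)+\beta(v))}\le\frac{\min(\alpha(x),\beta(v))}N,$$
and let $T$ be the matrix of accumulated weights. The pair $(x,v)$ is drawn $NS(x,v)(1/\alpha(x)+1/\beta(v))$ times in expectation, so $\mathbb ET=S$.

For a matrix $A$ indexed by tails and heads, write $\|A\|_*=\|\operatorname{diag}(\alpha)^{-1/2}A\operatorname{diag}(\beta)^{-1/2}\|$. After this scaling, each draw is a matrix $Z$ with a single nonzero entry, which is at most $1/(2N)$. The matrix $\sum\mathbb EZZ^\top$ is diagonal, with entries
$$\sum_v\frac{S(x,v)}{N(\alpha(x)+\beta(v))}\le\frac1N.$$
The same bound holds for $\sum\mathbb EZ^\top Z$. Centring at most doubles the norm bound and does not increase the variances. By (T2), $\|T-S\|_*\le\theta$ except with probability $2ne^{-N\theta^2/3}$.

Rescale each $f\in\mathcal F$ affinely into $[0,1]$ on the heads, and include the constant $1$. For each tail $x$, the quantity $(Tf)(x)/\alpha(x)$ is a sum of independent variables in $[0,1/N]$ with total mean at most one. By the scalar Bernstein inequality, it is within $\theta$ of its mean except with probability $2e^{-N\theta^2/3}$. The same holds for each column sum of $T$ divided by $\beta(v)$. For the stated $N$, all these events hold together with probability $1-\delta$.

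*Patching.* The row and column sums of $T/(1+\theta)$ fall short of $\alpha$ and $\beta$ by nonnegative amounts, at most $2\theta\alpha$ and $2\theta\beta$ respectively. The two deficits have equal totals. Matching them greedily gives a nonnegative matrix $B$ with exactly these row and column sums and at most $j$ nonzero entries. Put $\hat S=T/(1+\theta)+B$. It has the same row and column sums as $S$, and
$$\hat S-S=\frac{T-S}{1+\theta}-\frac{\theta}{1+\theta}S+B.$$

By Cauchy–Schwarz, a nonnegative matrix with row sums at most $u\alpha$ and column sums at most $u\beta$ has $\|\cdot\|_*\le u$. Hence $\|\hat S-S\|_*\le\theta+\theta+2\theta=\eta$. Since $\hat S-S$ annihilates constants, (C1) follows.

Applied to a rescaled $f\in\mathcal F$ at a tail $x$, the same three terms are at most $\theta\alpha(x)$, $\theta\alpha(x)$ and $2\theta\alpha(x)$ in absolute value. This gives (C2).

*Cost.* Once prefix sums of the rows and columns are stored, each draw costs $O(\log n)$ operations. For a rank-one piece, prefix sums of its two factors suffice. ∎
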